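\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Audit Rates for Task Bundling\\ with Many Competence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A buyer gives an expert either all $n$ tasks in a project or just one. She learns whether the project passes, and a random audit, equally likely under both assignments, shows her each task's result. Korotkova and Lukyanov (2026) found the audit rate at which bundling Blackwell dominates with two tasks and two competence levels. It never exceeds one half. We find the limit of the minimum rate as $n$ grows, for any fixed positive reliability of the outside provider and any limiting distribution of levels in an interval $[\ell,h]\subset(0,1)$. With a perfect provider and $o(n)$ levels running from $\ell$ to $h$, the limit is $h-\ell$. With $\tau n$ levels, $0<\tau<1$, it is positive even if all the levels converge to one accuracy $q$. It then equals $2\sqrt{q(1-q)\tau(2-\tau)}$ for $\tau\leq2\min\{q,1-q\}$ and $1-(1-\tau)|1-2q|$ otherwise. Evaluated at the endpoint farther from one half, this is the sharp asymptotic lower bound over all placements of $\tau n$ levels in $[\ell,h]$. Two clusters at the endpoints attain the highest limit.
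\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer has a batch of $n$ records with which to try out a contractor. She can hand over the whole batch, or give the contractor one record and send the rest to an outside provider. The testing service usually says only whether the batch was free of errors. Now and then it opens a batch and marks every record. How often must it do so before handing over the whole batch is the more informative trial, whatever she plans to decide?

\citet{KL2026} answer this question for two records and two possible accuracies. Opening half the batches is always enough, and with a perfect provider nothing less will do. In that case it does not matter how far apart the accuracies are or whether further accuracies are possible. We show that both matter in a large project, and we calculate by how much.

Suppose the provider is perfect. The narrow assignment then shows the buyer one task, which the contractor gets right with its unknown accuracy $q$. To imitate that report she must use the bundled report to announce a success with probability exactly $q$. Let $c_k$ be the chance that she announces one when $k$ records are correct. All unopened failures look alike, so the numbers $c_0,\ldots,c_{n-1}$ can differ by no more than the audit rate. The natural choice $c_k=k/n$ requires a rate of $1-1/n$. With $n+1$ possible accuracies it is the only choice.

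With fewer accuracies she can economize. If they run from $\ell$ to $h$, the share of correct records seldom falls much outside $[\ell,h]$. She can truncate $k/n$ near those bounds and then repair the small bias at each possible accuracy. We show that the repair is asymptotically free whenever the number of accuracies is small relative to $n$, however they are spaced.

Once their number is proportional to $n$, the repair can be expensive. Take $\tau n$ accuracies, with $0<\tau<1$, and let all of them converge to one half. The required audit rate tends to $\sqrt{\tau(2-\tau)}$. With one possible accuracy for every ten records, the service must open about $44$ percent of large batches. With two accuracies equally close to one half, the rate tends to zero.

Our main result gives the limiting rate for any limiting distribution of accuracies bounded away from zero and one, at any fixed positive outside reliability. The distribution determines a region of a sphere, and the range of heights in that region determines the rate. We use this description to find the least and most demanding ways to place $\tau n$ accuracies in $[\ell,h]$. In the limit, a single cluster at one endpoint needs the fewest audits and a cluster at each endpoint needs the most. The single cluster gives an explicit lower bound that no reporting rule and no placement of the accuracies can improve.

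\section{Related literature}\label{sec:literature}

We take the assignments and the audit from \citet{KL2026}, together with their reduction of the narrow report to three labels. Their Proposition~4 gives the exact audit frontier for two tasks and two levels. Their Observation~1 shows that, without audits, a third level makes the assignments incomparable at every positive outside reliability. We ask how much auditing restores the ranking when both the project and the set of levels are large. We know of no earlier treatment of their audit problem with more than two tasks.

The comparison is that of \citet{Blackwell1953}. \citet{Mu2021} study this order for many independent repetitions of an experiment about two states, and \citet{Farooq2024} treat any fixed finite number of states. Their conditions compare R\'enyi divergences. An audited project is not a repeated experiment, since one draw decides whether all the results are seen. Moreover, the effect we study appears only when the number of states grows in proportion to the number of tasks.

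The region in our main result comes from partial balayage, the construction behind quadrature domains and Hele-Shaw flow \citep{Sakai1982,GS1994}. \citet{GR2018} develop it on compact manifolds. Lemma~\ref{lem:region} collects standard properties of the construction, which we prove in the form we need. It is also known that weighted polynomials with a prescribed zero of high order are exponentially small on a ``forbidden region'' around it \citep{RS2017,CM2017}. Our lower bound applies that idea to the bias of a reporting rule. The matching reporting rule and the comparison across placements of the levels require separate arguments.

The shapes that arise from a single cluster are familiar as well. In square-root coordinates they are a spherical cap and a Neumann oval. \citet{CK2019} study the corresponding equilibrium problem for two equal charges on the sphere. At $q=1/2$ the heights of the cap are the limiting extreme zeros of the Krawtchouk polynomials used in the coding bound of \citet{MRRW1977}.

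\section{Audits and reporting rules}\label{sec:model}

A project has $n\geq2$ tasks and passes when all are done correctly. The expert's accuracy $q$ belongs to a known finite set $Q\subset(0,1)$ of $d\geq2$ competence levels. Given $q$, the expert's tasks succeed independently with probability $q$.

In the \emph{bundled project} the expert does every task. The number $K$ of correct tasks equals $k$ with probability
\[
B_k(q)=\binom nk q^k(1-q)^{n-k}.
\]
In the \emph{narrow project} the expert does one task. A provider, whose results are independent of the expert's accuracy and result, gets all the others right with known probability $p\in(0,1]$. Under either assignment an independent audit occurs with probability $\rho$ and discloses every task's result. Otherwise the buyer sees only the verdict. She knows whether there was an audit.

One assignment \emph{dominates} the other if a randomized rule that does not depend on $q$ turns its report into one with the other's law at every $q\in Q$. The narrow project never dominates. For $q<q'$ none of its likelihood ratios exceeds $q'/q$, whereas a bundled pass has ratio $(q'/q)^n$. Let $\rho_n(Q)$ be the least audit rate at which the bundled project dominates. It exists by compactness, since $\rho=1$ works. Below this rate the assignments are incomparable.

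Put $\kappa=\rho+(1-\rho)p$. Following \citet{KL2026}, sort the narrow reports under three labels. The first covers an unaudited pass or an audit showing that the expert succeeded. The second is an audit showing that the expert failed. The third is an unaudited failure. Their probabilities form the vector
\[
L(q)=\bigl(\kappa q,\ \rho(1-q),\ (1-\rho)(1-pq)\bigr).
\]
Given the label, the law of the full report does not depend on $q$. It is therefore enough to reproduce $L(q)$.

Call a vector $c=(c_0,\ldots,c_n)$ a \emph{score}. It is \emph{unbiased on $Q$} if $\E_q[c_K]=q$ for all $q\in Q$. Its \emph{spread} is $\max_{k<n}c_k-\min_{k<n}c_k$. We omit $k=n$ because a pass reveals that count without an audit. Lemma~\ref{lem:score} shows that dominance requires an unbiased score of spread at most $\rho/\kappa$, and that such a score suffices if its entries lie in $[0,1]$. For $w\in[0,1]$, the inequality $w\leq\rho/\kappa$ is equivalent to $\rho\geq R_p(w)$, where
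\[
R_p(w)=\frac{pw}{1-w+pw}.
\]
This function increases strictly from zero to one. With a perfect provider, $R_1(w)=w$.

\section{How often must a project be audited?}\label{sec:rate}

\subsection{A benchmark at every project size}

\begin{proposition}\label{prop:finite}
Let $n\geq2$ and $0<p\leq1$. For every $Q$, the bundled project dominates the narrow project if
\[
\rho\geq R_p\Bigl(1-\frac1n\Bigr)=\frac{(n-1)p}{1+(n-1)p}.
\]
With $d\geq n+1$ competence levels this condition is also necessary. With $3\leq d\leq n$ levels, $\rho_n(Q)\geq R_p((d-3)/n)$.
\end{proposition}

At $n=2$ and $p=1$ the first bound is the familiar one half. No fraction below one serves for all project sizes and all sets of levels, even with an unreliable provider. At fixed $p>0$ the required rate tends to one whenever $\liminf d/n\geq1$. It remains to consider fewer levels than tasks.

\subsection{Large projects}\label{sec:large}

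Write $z=q/(1-q)$ for the odds of a correct task. The bias of a score at $q$ is $H(z)/(1+z)^n$, where
\begin{equation}
H(z)=\sum_{k=0}^n\Bigl(c_k-\frac kn\Bigr)\binom nk z^k .
\label{eq:bias}
\end{equation}
Each competence level forces a zero of $H$. Bounded scores also keep $|H(z)|$ below a multiple of $(1+|z|)^n$ at every complex $z$. When the zeros are numerous, these two restrictions force the bias to be tiny at accuracies that the buyer knows to be impossible. Her score must then be spread widely enough to estimate those accuracies too.

To locate them, identify each accuracy with its odds on the positive axis of the sphere $\C\cup\{\infty\}$. Give the point $z$ the \emph{height} $x(z)=|z|/(1+|z|)$, so that accuracy $q$ has height $q$. Let $\Delta$ be the Laplacian divided by $2\pi$, in the sense of distributions, and put
\[
\varphi(z)=\log(1+|z|),\qquad \sigma=\Delta\varphi .
\]
Under the probability measure $\sigma$, height and argument are independent and uniform. We call $\sigma$ area.

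Let $\nu$ be a measure of mass $\tau<1$ on a compact set of accuracies in $(0,1)$. Call $g:\C\to[0,\infty]$ \emph{admissible for $\nu$} if $\varphi-g$ is subharmonic, is not identically $-\infty$, and satisfies $\Delta(\varphi-g)\geq\nu$. One can think of $g$ as an exponential rate at which the bias might decay. By Lemma~\ref{lem:region} there is a smallest admissible function $G_\nu$, and
\[
\Omega_\nu=\{G_\nu>0\}
\]
is an open set of area $\tau$. This is the region filled by a Hele-Shaw flow when fluid is injected according to $\nu$. Let $J(\nu)$ be the smallest closed interval containing the heights of its points. For $\nu=0$ both sets are empty.

\begin{proposition}\label{prop:limit}
Fix $0<p\leq1$ and $0<\ell\leq h<1$. Let $Q_n$ be sets of competence levels with $\min Q_n\to\ell$ and $\max Q_n\to h$. Suppose the measures $n^{-1}\sum_{q\in Q_n}\delta_q$ converge weakly to a measure $\nu$ of mass $\tau<1$. Let $I(\nu)$ be the smallest interval containing $[\ell,h]$ and $J(\nu)$, and let $|I(\nu)|$ be its length. Then
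\[
\rho_n(Q_n)\longrightarrow R_p(|I(\nu)|).
\]
At each fixed audit rate above this limit, the bundled project dominates for all large $n$. In particular, if $|Q_n|/n\to0$, the limit is $R_p(h-\ell)$.
\end{proposition}

A third level is decisive without audits, but it has no effect on the limiting audit rate if it lies between the other two. Neither do $\sqrt n$ or $n/\log n$ such levels. The proposition places no lower bound on the distance between them.

\subsection{Nearly identical experts}

Suppose all the levels converge to a single accuracy. They may do so fast enough that even a full audit says almost nothing about which level is the true one. Define
\begin{equation}
w(q,\tau)=
\begin{cases}
2\sqrt{q(1-q)\,\tau(2-\tau)},&\tau\leq2\min\{q,1-q\},\\[4pt]
1-(1-\tau)\,|1-2q|,&\tau\geq2\min\{q,1-q\}.
\end{cases}
\label{eq:cluster}
\end{equation}
The two expressions agree where they meet.

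\begin{proposition}\label{prop:cluster}
Fix $0<p\leq1$. If $\min Q_n$ and $\max Q_n$ both converge to $q\in(0,1)$ and $|Q_n|/n\to\tau\in(0,1)$, then $\rho_n(Q_n)\to R_p(w(q,\tau))$.
\end{proposition}

For small $\tau$ the region is a rounded patch of area $\tau$, so its width is of order $\sqrt\tau$. The first few levels per hundred tasks are thus the most costly. In the first case of \eqref{eq:cluster}, the heights of the region run from $x_-(q,\tau)$ to $x_+(q,\tau)$, where
\begin{equation}
x_\pm(q,\tau)=q+\Bigl(\frac12-q\Bigr)\tau\pm\sqrt{q(1-q)\,\tau(2-\tau)}.
\label{eq:ends}
\end{equation}
At $\tau=2\min\{q,1-q\}$ the region reaches a pole. From then on its width grows linearly and tends to one as the number of levels approaches the number of tasks.

\section{Which competence levels require the most audits?}\label{sec:extremes}

\subsection{The least and most demanding placements}

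Suppose the service knows how many levels the buyer considers possible and that they lie in $[\ell,h]$. What rate is too low for every such buyer, and what rate is enough for all of them? Put
\[
\underline w=\min\{w(\ell,\tau),w(h,\tau)\},
\qquad
\overline w=\max_{0\leq s\leq\tau}\bigl|I\bigl(s\delta_\ell+(\tau-s)\delta_h\bigr)\bigr| .
\]

\begin{proposition}\label{prop:extremes}
Fix $0<p\leq1$ and $0<\ell<h<1$, and let $d_n/n\to\tau\in(0,1)$. As $Q$ ranges over the subsets of $[\ell,h]$ with $d_n$ elements,
\[
\inf_Q\rho_n(Q)\longrightarrow R_p(\underline w),
\qquad
\sup_Q\rho_n(Q)\longrightarrow R_p(\overline w).
\]
If also $\tau<2\min\{\ell,1-h\}$ and $2\arcsin(\sqrt\tau/2)<\arcsin\sqrt h-\arcsin\sqrt\ell$, then
\begin{equation}
\overline w=\max_{0\leq s\leq\tau}\bigl[x_+(h,\tau-s)-x_-(\ell,s)\bigr].
\label{eq:worst}
\end{equation}
\end{proposition}

All placements generate regions of the same area. Suppose one of them reached both higher and lower than the region generated by two endpoint clusters. The maximum principle would then force it to contain that region, which equal areas rule out. Shifting levels gradually from one cluster to the other produces a split that reaches at least as far in both directions. The same comparison, with the roles reversed, shows that some single cluster reaches no farther in either direction.

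The additional conditions for \eqref{eq:worst} keep the two patches away from the poles and from each other. They hold throughout Table~\ref{tab:rates}, which uses the accuracies $2/5$ and $4/5$ from the renewal example of \citet{KL2026} as bounds. With only those two levels, the limiting rate at $p=1$ is $0.40$.

\begin{table}[htbp]
\centering
\caption{Limiting audit rates when the levels lie between $2/5$ and $4/5$}
\label{tab:rates}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Levels per task, $\tau$ & $0.01$ & $0.05$ & $0.10$\\
\midrule
Least demanding placement & $0.11$ & $0.25$ & $0.35$\\
Most demanding placement & $0.49$ & $0.59$ & $0.66$\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.8\linewidth}
\footnotesize\emph{Notes.} The provider is perfect. Entries are \eqref{eq:cluster} and \eqref{eq:worst}, rounded to two places. A placement need not include both endpoints.
\end{minipage}
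\end{table}

\subsection{A buyer who tolerates a small loss}

These bounds concern exact dominance. An approximate guarantee does not depend on the number of levels.

\begin{observation}\label{obs:approx}
Let $Q\subset[\ell,h]$ and $\varepsilon>0$, and suppose $\rho\geq R_p(\min\{1,h-\ell+2\varepsilon\})$. In any decision with payoffs in $[0,1]$, the buyer loses at most $e^{-2n\varepsilon^2}$ by choosing the bundled project over the narrow project.
\end{observation}

\begin{proof}
Let $c_k$ be the point of $[\ell-\varepsilon,h+\varepsilon]$ nearest to $k/n$. By the inequality of \citet{Hoeffding1963}, each of the events $K/n\geq q+\varepsilon$ and $K/n\leq q-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$. The two truncations bias the score in opposite directions, so $|\E_q[c_K]-q|\leq e^{-2n\varepsilon^2}$ on $Q$. Lemma~\ref{lem:score} produces a label with law $L(\E_q[c_K])$. Its total variation distance from $L(q)$ is $\kappa\leq1$ times the absolute bias.
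\end{proof}

\section{Conclusion}\label{sec:conclusion}

With two records, auditing half the batches lets the buyer bundle without asking which accuracies are possible. In a large project at fixed outside reliability, she has to ask. If the possibilities are few relative to the tasks, only the gap between the best and the worst matters. If their number is proportional to the tasks, it puts a positive floor under the audit rate, however similar they are.

The audits needed beyond any fixed margin over $R_p(h-\ell)$ remove a loss that is already exponentially small. They are the cost of insisting that no decision whatever should favor the narrow assignment.

\appendix
\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:score}
\textup{(a)} If the bundled project dominates at rate $\rho$, there is a score unbiased on $Q$ with entries in $[0,1/p]$ and spread at most $\rho/\kappa$.

\textup{(b)} If a score $c$ has entries in $[0,1]$ and spread at most $\rho/\kappa$, a rule applied to the bundled report yields a label with law $L(\E_q[c_K])$ at every $q$. If $c$ is also unbiased on $Q$, the bundled project dominates.
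\end{lemma}

\begin{proof}
(a) Given $K$, the law of the bundled report does not depend on $q$. Let $\kappa c_k$ be the probability that the rule gives the first label when $K=k$. Then $c$ is unbiased on $Q$ and $0\leq c_k\leq1/\kappa\leq1/p$. For $k<n$ we have $\kappa c_k=(1-\rho)u+\rho u_k$, where $u$ and $u_k$ are the probabilities of that label after an unaudited failure and after an audited count of $k$. This bounds the spread.

(b) Let $c_-$ and $c_+$ be the least and greatest of $c_0,\ldots,c_{n-1}$. The nonnegative vector
\[
\bigl(\kappa c_-,\ \rho(1-c_+),\ (1-\rho)(1-pc_+)\bigr)
\]
lies below $L(c_k)$ for every $k<n$. Its entries sum to $1-\kappa(c_+-c_-)\geq1-\rho$. Scale it down to a vector $m$ with sum $1-\rho$. Draw the label from $m/(1-\rho)$ after an unaudited failure, from $(L(c_k)-m)/\rho$ after an audited count $k<n$, and from $L(c_n)$ after a pass. Ignore branches of probability zero. Given $K=k$ the label has law $L(c_k)$, and $L$ is affine.
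\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The score $k/n$ is unbiased everywhere and has spread $1-1/n$, which gives sufficiency. For any other score unbiased on $Q$, the polynomial \eqref{eq:bias} is nonzero and has $d$ positive roots. This is impossible if $d\geq n+1$.

The last bound is trivial for $d=3$, and the score $k/n$ has spread above $(d-3)/n$ when $d\leq n$. Let $4\leq d\leq n$ and take any other unbiased score. By Descartes' rule, the sequence $c_k-k/n$ changes sign at least $d$ times. It therefore has strictly alternating signs at some $d$ indices below $n$. Among these, let $i$ be the first with a negative sign and $j$ the last with a positive sign. Then $c_j-c_i>(j-i)/n\geq(d-3)/n$. Apply Lemma~\ref{lem:score}(a).
\end{proof}

Write $P_\nu(z)=\int\log|z-y|\,d\nu(y)$, so that $\Delta P_\nu=\nu$. We use the following compactness theorem \citep[Theorem~4.1.9]{Hormander1990}. A sequence $v_j$ of subharmonic functions on $\C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function $v$. Whenever $v_j\to v$ in this sense,
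\begin{equation}
\limsup_j\ \sup_E\,(v_j-\varphi)\leq\sup_E\,(v-\varphi)
\qquad\text{for every compact }E\subset\C.
\label{eq:hartogs}
\end{equation}

\begin{lemma}\label{lem:region}
Let $\nu$ have mass $\tau<1$ and compact support in the positive axis. There is a smallest admissible function $G=G_\nu$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] On $\C$, $G$ is a continuous function minus $P_\nu$, and it extends continuously to $\infty$. The set $\Omega=\{G>0\}$ is open in the sphere, $\Delta G=\sigma|_\Omega-\nu$, and $\sigma(\Omega)=\tau$. The construction commutes with $z\mapsto1/z$.
\item[\textup{(b)}] $G(re^{i\omega})$ is even in $\omega$ and nonincreasing for $0\leq\omega\leq\pi$.
\item[\textup{(c)}] Let $\nu_j\to\nu$ weakly, with supports in a fixed compact part of the positive axis, and let $g_j$ be admissible for $\nu_j$. Then $\liminf_j g_j(z)>0$ at every $z\in\Omega\cap\C$.
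\item[\textup{(d)}] If an admissible function vanishes outside a bounded open set $O$ of area $\tau$, then $\Omega$ is a dense subset of $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi=\varphi-P_\nu$. The admissible functions are the differences $\psi-f$ with $f$ subharmonic and $f\leq\psi$. There is such an $f$ because $\psi$ is bounded below. The maximum principle on large discs bounds all such $f$ above locally. The upper semicontinuous regularization of their supremum is subharmonic and lies below $\psi$ almost everywhere. Adding $P_\nu$ and using the sub-mean inequality shows that it does so everywhere. Call this largest minorant $f$, and put $G=\psi-f$.

(a) The set $\{f<\psi\}$ is open by semicontinuity. On it $f$ is harmonic, because replacing $f$ by its Poisson integral on a small disc keeps it below $\psi$.

On an arbitrary disc, let $\tilde f$ be $\varphi$ plus the Poisson integral of $f-\varphi$. This function is subharmonic. It lies below $\psi$ because $-P_\nu$ is superharmonic, and its upper limits at the boundary do not exceed $f$. Replacing $f$ by $\max\{f,\tilde f\}$ on the disc thus gives another subharmonic minorant, so $\tilde f\leq f$. At the center this is the super-mean inequality for $f-\varphi$. Hence $0\leq\Delta f\leq\sigma$.

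The density of $\sigma$ is $1/[2\pi|z|(1+|z|)^2]$, which is in $L^{3/2}_{\mathrm{loc}}$. So $f$ is in $W^{2,3/2}_{\mathrm{loc}}$ and is continuous. Off the real axis $\psi$ is smooth with $\Delta\psi=\sigma$, and the second derivatives of $f-\psi$ vanish almost everywhere on its zero set. Thus $\Delta f$ is the restriction of $\sigma$ to $\{G=0\}$, which gives the formula for $\Delta G$ on $\C$.

If $g$ is admissible for $\nu$, then $g(1/z)$ is admissible for the image of $\nu$ under inversion. Indeed, $\varphi(z)=\log|z|+\varphi(1/z)$, and a subharmonic function bounded above extends across a point. The conclusions therefore hold at $\infty$ too. Integrating $\Delta G$ over the sphere gives $\sigma(\Omega)=\tau$.

(b) Conjugation preserves admissibility, so $G$ is even in $\omega$. For $0\leq\omega_1<\omega_2\leq\pi$, let $z^*$ be the reflection of $z$ in the line through the origin at angle $(\omega_1+\omega_2)/2$. Put $v=\varphi-G$. Leave $v$ unchanged on the closed side of the line containing the positive axis, and replace it by $\max\{v(z),v(z^*)\}$ on the other side. The new function is at least $v$, with equality on the line, so it satisfies the sub-mean inequality there and is subharmonic. It lies below $\varphi$ and agrees with $v$ near the support of $\nu$. By minimality of $G$ it equals $v$. Hence $G(re^{i\omega_2})\leq G(re^{i\omega_1})$.

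(c) Otherwise $g_j(z)\to0$ along a subsequence. Along a further subsequence, $\varphi-g_j$ converges in $L^1_{\mathrm{loc}}$ to a subharmonic $v\leq\varphi$ with $\Delta v\geq\nu$. By \eqref{eq:hartogs} with $E=\{z\}$, the admissible function $\varphi-v$ vanishes at $z$. This contradicts $G(z)>0$.

(d) Minimality gives $\Omega\subset O$. The two sets have the same area, and every nonempty open set has positive area.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Write $I(\nu)=[a,b]$ and $\nu_n=n^{-1}\sum_{q\in Q_n}\delta_q$.

\emph{The lower bound.} At the rate $\rho_n(Q_n)$, take the score from Lemma~\ref{lem:score}(a). Let $w_n$ be its spread and $H_n$ its polynomial \eqref{eq:bias}. Then $|pH_n(z)|\leq(1+|z|)^n$. If $H_n\not\equiv0$, the function
\[
g_n=\varphi-n^{-1}\log|pH_n|
\]
is admissible for $\nu_n$, and the absolute bias at odds $z$ is $e^{-ng_n(z)}/p$. If $H_n\equiv0$ there is no bias. By Lemma~\ref{lem:region}(c), the bias tends to zero at each accuracy in $\Omega_\nu$.

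Let each of $q$ and $q'$ be a fixed accuracy in $\Omega_\nu$, or $\min Q_n$, or $\max Q_n$. The scores are bounded and the probability of $K=n$ tends to zero at both accuracies. Hence
\[
q'-q=\E_{q'}[c_K]-\E_q[c_K]+o(1)\leq w_n+o(1).
\]
By Lemma~\ref{lem:region}(b), every height in $(0,1)$ attained in $\Omega_\nu$ is attained on the positive axis. We can therefore bring $q$ and $q'$ arbitrarily close to $a$ and $b$. Thus $\liminf w_n\geq b-a$ and $\liminf\rho_n(Q_n)\geq R_p(b-a)$.

\emph{The upper bound.} Fix $\varepsilon>0$. We claim that, for large $n$ and every count $k$ with $k/n\notin[a-\varepsilon,b+\varepsilon]$, there are real numbers $t_{kj}$ such that
\begin{equation}
B_k(q)=\sum_{j=1}^{n-1}t_{kj}B_j(q)\quad(q\in Q_n),
\qquad |t_{kj}|\leq e^{-\varepsilon^2n+o(n)},
\label{eq:repair}
\end{equation}
uniformly in $k$ and $j$. Grant this for now. Let $\bar c_j$ be the point of $[a-\varepsilon,b+\varepsilon]$ nearest to $j/n$. Put $t_{k0}=t_{kn}=0$ and
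\[
c_j=\bar c_j+\sum_{k:\ k/n\notin[a-\varepsilon,b+\varepsilon]}\Bigl(\frac kn-\bar c_k\Bigr)t_{kj}.
\]
By \eqref{eq:repair}, $\E_q[c_K]=\E_q[K/n]=q$ on $Q_n$. The corrections vanish at $j=0,n$. At the other indices they are exponentially small, while $1/n\leq\bar c_j\leq1-1/n$ for large $n$. So $c$ has entries in $[0,1]$ and spread at most $b-a+2\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:score}(b) gives the upper bound and dominance at every fixed higher rate.

It suffices to prove \eqref{eq:repair} for $k>(b+\varepsilon)n$, in which case $b<1$. The other case follows by replacing $q$ with $1-q$, which inverts $z$. We build a polynomial that vanishes on $Q_n$ and divide $z^k$ by it.

Let $r_0=b/(1-b)$. Define $\varphi_b=\varphi$ on the disc $|z|\leq r_0$ and
\[
\varphi_b(z)=\varphi(r_0)+b\log(|z|/r_0)\qquad(|z|>r_0).
\]
This continues $\varphi$ along its tangent as a convex function of $\log|z|$. So $\varphi_b\leq\varphi$, and $\Delta\varphi_b$ is the restriction of $\sigma$ to the disc, of mass $b$. The disc contains $\Omega_\nu$ and the support of $\nu$. By Lemma~\ref{lem:region}(a), $\mu=\Delta(\varphi_b-G_\nu)$ is a measure on the disc with mass $b$ and $\mu\geq\nu$. The distribution $\varphi_b-G_\nu-P_\mu$ is harmonic on $\C$ and bounded near infinity, so it is a constant $\gamma$. Consequently
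\begin{equation}
P_\mu+\gamma\leq\varphi\ \text{ on }\C,
\qquad
P_\mu+\gamma=\varphi_b\ \text{ for }|z|>r_0.
\label{eq:potential}
\end{equation}

Approximate $\mu-\nu$ weakly by sums of masses $1/n$ in the disc. List these points, the odds of the levels in $Q_n$, and the origin as $z_1,\ldots,z_m$, allowing repetitions. Then $n^{-1}\sum_i\delta_{z_i}\to\mu$, $m/n\to b$, and $\max_i|z_i|\leq r_0+o(1)$. Put
\[
\Pi(z)=e^{n\gamma}\prod_{i=1}^m(z-z_i)=\sum_{i=0}^m\pi_iz^i,
\qquad r=r_0e^{\varepsilon^2}.
\]
The functions $n^{-1}\log|\Pi|$ converge to $P_\mu+\gamma$ in $L^1_{\mathrm{loc}}$ and uniformly on $|z|=r$. By \eqref{eq:potential},
\[
\min_{|z|=r}|\Pi(z)|=e^{n\varphi_b(r)+o(n)}.
\]
Also $|\Pi(z)|\leq e^{o(n)}(1+|z|)^n$ uniformly on $\C$. On compact sets this follows from \eqref{eq:hartogs} and \eqref{eq:potential}. Outside a fixed large disc it holds because $m/n\to b<1$. Cauchy's estimate now gives
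\[
|\pi_i|\leq e^{o(n)}\inf_{t>0}\frac{(1+t)^n}{t^i}\leq e^{o(n)}\binom ni ,
\]
where the last step uses $B_i(i/n)\geq1/(n+1)$.

For large $n$ we have $k>m$. Write $z^k=\Pi(z)S(z)+T(z)$ with $\deg T<m$. The quotient $S$ is the polynomial part of the Laurent series of $z^k/\Pi(z)$ at infinity, and that series converges on $|z|=r$. Its coefficients therefore satisfy
\[
|S_l|\leq r^{k-l}e^{-n\varphi_b(r)+o(n)}.
\]
For $j<m$, comparing coefficients gives $T_j=-\sum_{i\leq j}\pi_iS_{j-i}$. In particular $T_0=0$, since $\pi_0=0$. Because $r/(1+r)>b$, the numbers $\binom nir^i$ increase over $i\leq m$ for large $n$. Thus
\[
|T_j|\leq\binom nj r^ke^{-n\varphi_b(r)+o(n)}.
\]

At the odds of each level in $Q_n$ we have $z^k=T(z)$. Take real parts and multiply by $\binom nk(1-q)^n$. This gives the identity in \eqref{eq:repair} with $t_{kj}=\binom nk\Re T_j/\binom nj$ for $j<m$ and $t_{kj}=0$ otherwise. Finally,
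\[
|t_{kj}|\leq e^{o(n)}\binom nk r^ke^{-n\varphi_b(r)}
=e^{o(n)}B_k(b)\Bigl(\frac r{r_0}\Bigr)^{k-bn}
\leq e^{o(n)}e^{-2\varepsilon^2n}e^{\varepsilon^2n},
\]
by Hoeffding's inequality. This proves \eqref{eq:repair}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
The function $G_{\tau\delta_q}$ is infinite at $q$, so $q\in J(\tau\delta_q)$. By Proposition~\ref{prop:limit} it suffices to show that $|J(\tau\delta_q)|=w(q,\tau)$. By inversion we may assume $q\leq1/2$. Raising $\tau$ shrinks the admissible class and so enlarges the region. As $w$ is continuous, we may also assume $\tau\ne2q$.

\emph{The case $\tau<2q$.} Write $q=\sin^2\alpha$ and $\tau=2\sin^2\theta$, with $0<\theta<\min\{\alpha,\pi/2-\alpha\}$. Using the principal square root, put
\[
\zeta=\frac{\sqrt z-\tan\alpha}{1+\sqrt z\tan\alpha},
\qquad O=\{|\zeta|<\tan\theta\}.
\]
In the coordinate $\sqrt z$, the set $O$ is the disc with real diameter $(\tan(\alpha-\theta),\tan(\alpha+\theta))$, which lies in the right half-plane. Since
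\[
1+|\zeta|^2=\frac{(1+\tan^2\alpha)(1+|z|)}{|1+\sqrt z\tan\alpha|^2},
\]
the function $\log(1+|\zeta|^2)-\tau\log|\zeta|$ has Laplacian $\sigma-\tau\delta_q$ on $O$. It decreases in $|\zeta|$, and its derivative vanishes at $|\zeta|=\tan\theta$. Subtract its boundary value and extend by zero. The result is a function $g\geq0$ with $\Delta g=\sigma|_O-\tau\delta_q$. It is admissible, and its compact support gives $\sigma(O)=\tau$. By Lemma~\ref{lem:region}(d), the endpoints of $J(\tau\delta_q)$ are $\sin^2(\alpha\pm\theta)$. These are the numbers \eqref{eq:ends}.

\emph{The case $\tau>2q$.} Put $u=1-2q>0$ and
\[
b_+=1-(1-\tau)u,\qquad b_-=1-\frac{1-\tau}{u},\qquad r_\pm=\frac{b_\pm}{1-b_\pm}.
\]
Then $0<b_-<b_+<1$. Choose $\beta\in(0,1)$ and $C>0$ with $r_\pm=C/(1\mp\beta)^2$, and set
\[
z=\frac{Cy}{(1-\beta y)^2},
\qquad
\frac1F=1+\frac{(1-\beta y)(1-\beta/y)}{C}.
\]
The map $y\mapsto z$ is one-to-one for $|y|<1/\beta$ and preserves the sign of the imaginary part there. Let $O$ be the image of the unit disc. Taking real and imaginary parts of $\sqrt{C/z}=y^{-1/2}-\beta y^{1/2}$ on $|y|=1$ shows that $\partial O$ has the polar equation
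\[
|z|=r_+\cos^2(\omega/2)+r_-\sin^2(\omega/2),\qquad\omega=\arg z.
\]
The heights in $O$ thus fill $[0,b_+)$, and
\[
\sigma(O)=\frac1{2\pi}\int_{\partial O}x\,d\omega=1-\sqrt{(1-b_+)(1-b_-)}=\tau.
\]

Regard $F$ as a meromorphic function of $z\in O$. It vanishes at zero and equals the height $x$ on $\partial O$. Its reciprocal is affine in $\xi=(y+1/y)/2$, with values $1/b_\pm$ at $\xi=\pm1$. So $F$ has just one pole in $O$. It is simple and occurs at the point $y_0\in(0,1)$ with $(1+y_0)^2/(1-y_0)^2=b_+/b_-$. There $C=(1-\beta y_0)(\beta/y_0-1)$, so the image of $y_0$ is $z_0=(\beta-y_0)/(1-\beta y_0)$, and
\[
\frac{1-z_0}{1+z_0}
=\frac{1-\beta}{1+\beta}\cdot\frac{1+y_0}{1-y_0}
=\sqrt{\frac{r_-\,b_+}{r_+\,b_-}}=u.
\]
Hence $z_0=q/(1-q)$. The residue of $F\,dz/z$ at $z_0$ is
\[
\frac1{2\pi i}\int_{\partial O}x\,(d\log|z|+i\,d\omega)=\tau,
\]
since $x\,d\log|z|=d\varphi$. The residue is real, so $g=\varphi-\Re\int F\,dz/z$ is single-valued on $O$, with $\Delta g=\sigma-\tau\delta_q$. Its derivatives are
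\[
\frac{\partial g}{\partial\log|z|}=x-\Re F,
\qquad
\frac{\partial g}{\partial\omega}=\Im F.
\]
Both vanish on $\partial O$. Choose the constant of integration so that $g=0$ there, and extend $g$ by zero.

It remains to check that $g\geq0$. For $-1<y<0$,
\[
\frac F{1-F}=\frac{C|y|}{(1+\beta|y|)(|y|+\beta)}>\frac{C|y|}{(1+\beta|y|)^2}=|z|.
\]
So $F>x$, and $g$ decreases to zero as $z$ moves outward along the negative axis. In the upper half of $O$ we have $\Im\xi<0$ and hence $\Im F<0$. There $g$ decreases counterclockwise along each circle about the origin until the circle meets $\partial O$ or the negative axis. By symmetry $g\geq0$ everywhere. Thus $g$ is admissible, and Lemma~\ref{lem:region}(d) gives $J(\tau\delta_q)=[0,b_+]$.
\end{proof}

\begin{lemma}\label{lem:continuity}
Fix $0<\ell<h<1$ and $0<\tau<1$. Among measures on $[\ell,h]$ of mass $\tau$, both endpoints of $I(\nu)$ are weakly continuous in $\nu$.
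\end{lemma}

\begin{proof}
Let $\nu_j\to\nu$. By Lemma~\ref{lem:region}(c), every finite point of $\Omega_\nu$ lies in $\Omega_{\nu_j}$ for large $j$. Neither endpoint of $I(\nu_j)$ can therefore stay inside the corresponding endpoint of $I(\nu)$ by a fixed amount along a subsequence. It suffices to show that the lengths converge.

Take $p=1$. By Proposition~\ref{prop:limit}, we can choose increasing sizes $n_j$ and sets $Q_{n_j}$ with extremes $\ell$ and $h$ that satisfy two conditions. The normalized counting measure of $Q_{n_j}$ is within $1/j$ of $\nu_j$ in a metric for weak convergence, and $\rho_{n_j}(Q_{n_j})$ is within $1/j$ of $|I(\nu_j)|$. At the remaining sizes choose any sets with the same extremes whose measures tend to $\nu$. Proposition~\ref{prop:limit}, applied to the whole sequence, gives $|I(\nu_j)|\to|I(\nu)|$.
\end{proof}

For $\nu\ne0$, write $J(\nu)=[a(\nu),b(\nu)]$.

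\begin{lemma}\label{lem:crossing}
Let $\nu\ne\nu'$ be finitely supported measures on $(0,1)$ with the same mass $\tau<1$. Let $X$ be the set of points where $\nu$ has more mass than $\nu'$, and $X'$ the set where it has less. Suppose each point of $X'$ lies above all of $X$ or below all of $X$. Then either some point of $X'$ lies above $X$ and $b(\nu')\geq b(\nu)$, or some point of $X'$ lies below $X$ and $a(\nu')\leq a(\nu)$.
\end{lemma}

\begin{proof}
Write $\Omega,\Omega'$ for the two regions and put $D=G_\nu-G_{\nu'}$. By Lemma~\ref{lem:region}(a), after cancelling common logarithmic terms, $D$ is a continuous map from the sphere to $[-\infty,\infty]$. It equals $+\infty$ exactly on $X$ and $-\infty$ exactly on $X'$. We have $\{D>0\}\subset\Omega$ and $\{D<0\}\subset\Omega'$.

On $\{D>0\}\setminus X$ we have $\Delta D=\sigma-\sigma|_{\Omega'}\geq0$. Each component of $\{D>0\}$ has a nonempty boundary, on which $D=0$. By the maximum principle, each component must meet $X$. In the same way, each component of $\{D<0\}$ meets $X'$.

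Suppose the conclusion fails. We show that the component of $\{D<0\}$ containing any $y\in X'$ lies in $\Omega$. By inversion it is enough to treat $y$ above $X$, so that $b(\nu)>b(\nu')$. By Lemma~\ref{lem:region}(b), $\Omega$ contains a point $z_+$ of the positive axis with height above $b(\nu')$. Then $D(z_+)>0$, and $z_+>y$ because $y\in\Omega'$. Some path in $\{D>0\}$ joins $z_+$ to a point $z_-\in X$, and $z_-<y$.

If the component containing $y$ had a point outside $\Omega$, we could join $y$ to that point within $\{D<0\}$. Since $D$ and $\Omega$ are symmetric about the real axis, both paths can be folded into the closed upper hemisphere. Continue the second path counterclockwise along a circle about the origin until it reaches the closed negative axis. If it ends at a pole, it is already there. By Lemma~\ref{lem:region}(b), the added arc stays outside $\Omega$, so $D\leq0$ on the whole path. The hemisphere is a closed disc, and the endpoints of the two paths alternate around its boundary. The paths must therefore meet. This is impossible, since $D>0$ on the first.

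Thus $\{D<0\}\subset\Omega$. A point of $\Omega'\setminus\Omega$ would have $D<0$, so $\Omega'\subset\Omega$. But $X'$ is nonempty, so $b(\nu)>b(\nu')$ or $a(\nu)<a(\nu')$. Hence $\Omega$ also contains a nonempty open set disjoint from $\Omega'$. This contradicts $\sigma(\Omega)=\sigma(\Omega')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extremes}]
Put $\nu^s=s\delta_\ell+(\tau-s)\delta_h$. By Lemma~\ref{lem:continuity}, the maximum defining $\overline w$ is attained.

We first show that $|I(\nu)|\leq\overline w$ for every $\nu$ on $[\ell,h]$ of mass $\tau$. By the same lemma we may assume that $\nu$ has finite support in $(\ell,h)$. Define
\[
\Lambda_+=\{s:\max I(\nu^s)<\max I(\nu)\},
\qquad
\Lambda_-=\{s:\min I(\nu^s)>\min I(\nu)\}.
\]
These sets are relatively open in $[0,\tau]$. On $\Lambda_+$ we have $b(\nu^s)<b(\nu)$, and on $\Lambda_-$ we have $a(\nu^s)>a(\nu)$. Lemma~\ref{lem:crossing}, with $\nu'=\nu^s$, shows that they are disjoint, that $0\notin\Lambda_+$, and that $\tau\notin\Lambda_-$. Since $[0,\tau]$ is connected, some $s$ belongs to neither. For that $s$, $I(\nu)\subset I(\nu^s)$.

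Next let $\nu$ have mass $\tau$ on $[\ell',h']\subset[\ell,h]$. We show that the smallest interval containing $[\ell',h']$ and $J(\nu)$ has length at least $\underline w$. Formula \eqref{eq:cluster} decreases with $|1-2q|$, so $|J(\tau\delta_q)|\geq\underline w$ for every $q\in[\ell,h]$. This settles the case $\ell'=h'$. Otherwise, by Lemma~\ref{lem:continuity} on $[\ell',h']$, we may assume that $\nu$ has finite support with at least two points. The sets
\[
\{q\in[\ell',h']:b(\tau\delta_q)>b(\nu)\},
\qquad
\{q\in[\ell',h']:a(\tau\delta_q)<a(\nu)\}
\]
are relatively open by Lemma~\ref{lem:region}(c). Apply Lemma~\ref{lem:crossing} to the pair $(\tau\delta_q,\nu)$, for which $X=\{q\}$. It shows that the two sets are disjoint, that the first omits $\ell'$, and that the second omits $h'$. Some $q$ belongs to neither, and then $J(\tau\delta_q)\subset J(\nu)$.

Now take any sequence of sets $Q_n\subset[\ell,h]$ with $d_n$ elements. Every subsequence has a further subsequence along which the extremes and the normalized counting measures converge. Proposition~\ref{prop:limit} and the two bounds place every limit point of $\rho_n(Q_n)$ in $[R_p(\underline w),R_p(\overline w)]$. A cluster at the endpoint farther from one half attains the lower limit. To attain the upper limit, take a maximizing $s$ and include both $\ell$ and $h$. Put $sn+o(n)$ levels within $1/n$ of $\ell$ and the rest within $1/n$ of $h$.

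Finally, impose the two additional conditions. The first places both clusters of $\nu^s$ in the first case of the proof of Proposition~\ref{prop:cluster}. A cluster of mass zero contributes an empty region, and $x_\pm(q,0)=q$. The two angles satisfy $\sin^2\theta_\ell+\sin^2\theta_h=\tau/2$. Since $\arcsin\sqrt t$ is concave on $[0,1/2]$,
\[
\theta_\ell+\theta_h\leq2\arcsin(\sqrt\tau/2)<\arcsin\sqrt h-\arcsin\sqrt\ell .
\]
The two discs in the coordinate $\sqrt z$ thus have disjoint real diameters and are disjoint. The sum of the two functions $g$ is admissible for $\nu^s$ and vanishes outside their union, which has area $\tau$. Lemma~\ref{lem:region}(d) gives $I(\nu^s)=[x_-(\ell,s),x_+(h,\tau-s)]$, and \eqref{eq:worst} follows.
\end{proof}

\end{document}
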